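# Non-monotone Submodular Maximization over Dynamic p-Matchoids: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh (NeurIPS 2025) gave a fully dynamic algorithm for maximizing a non-negative submodular function over a $p$-matchoid of rank $k$. It has approximation ratio $2p+2\sqrt{p(p+1)}+1+\epsilon$ and makes $O(\epsilon^{-3}pk^4\log^2k)$ expected amortized queries per update. We give a short, self-contained proof of their theorem. Our algorithm keeps the elements in random order and repeats one deterministic scan after each update, reusing earlier oracle answers. A rank count replaces the exchange mapping behind the original analysis, and a comparison of two scans replaces the maintenance of its data structure. The ratio we obtain holds in every execution, and the expected cost of each update is $O(\epsilon^{-2}pk^2\log^3(2k/\epsilon))$ queries.

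## 1 Introduction

Let $\mathcal M_1(\mathcal V_1,\mathcal I_1),\dots,\mathcal M_m(\mathcal V_m,\mathcal I_m)$ be matroids on subsets of a finite set $\mathcal V$, with no element in more than $p$ of the sets $\mathcal V_j$. They define a *$p$-matchoid* $\mathcal M(\mathcal V,\mathcal I)$, in which $I\in\mathcal I$ exactly when $I\cap\mathcal V_j\in\mathcal I_j$ for all $j$. Examples include cardinality constraints, matchings, and intersections of $p$ matroids. Maximizing a submodular function over a $p$-matchoid models tasks such as summarizing data under several overlapping quotas.

In the *fully dynamic* problem, elements are inserted and deleted, and a good independent set must be available after every update. Banihashem et al. [2025] showed that this is possible for non-monotone functions, with a number of queries per update that does not depend on $|\mathcal V|$. Most of the work in their proof lies in two places.

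- The query bound needs six invariants of a leveled data structure, checked for construction, insertion, and deletion. One of them describes the conditional distribution of the sample at each level.
- The approximation bound imports the exchange mapping of Feldman, Karbasi, and Kazemi [2018, Proposition 10]. That mapping has a long proof of its own, based on a structural lemma about graphs and matroids.

The proof below needs neither ingredient. It uses only submodularity and the basic properties of matroid rank.

### 1.1 Our contribution and techniques

We prove the main theorem of Banihashem et al. [2025] in the following form.

**Theorem 1.1 (Main Theorem).** *Let $f:2^{\mathcal V}\to\mathbb R^{\ge0}$ be submodular, let $\mathcal M(\mathcal V,\mathcal I)$ be a $p$-matchoid of rank $k$, and let $0<\epsilon\le1$. There is a fully dynamic algorithm whose solution after every update is independent and $\big(2p+2\sqrt{p(p+1)}+1+\epsilon\big)$-approximate. Against an oblivious adversary, each update takes $O(\epsilon^{-2}pk^2\log^3(2k/\epsilon))$ oracle queries in expectation.*

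The hidden constant is absolute. Since $\log^3x=O(x)$, the bound is $O(\epsilon^{-3}pk^3)$, so it implies the original amortized bound $O(\epsilon^{-3}pk^4\log^2k)$. The original proof establishes the approximation ratio in expectation. Here it holds for every outcome of the random choices.

The two side results of that paper follow as well. The first is the case $p=1$.

**Corollary 1.2.** *For a matroid of rank $k$, a $(3+2\sqrt2+\epsilon)$-approximation can be maintained with $O(\epsilon^{-2}k^2\log^3(2k/\epsilon))$ expected queries per update.*

**Proposition 1.3.** *For monotone $f$, Theorem 1.1 holds with ratio $4p+\epsilon$.*

#### 1.1.1 Overview of our algorithm

The offline algorithm scans the elements once and builds several lists, from which nothing is ever removed. Each matroid separately selects a maximum-weight basis of its part of a list. The entries that no matroid rejects form the solution of that list.

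The bases also determine a price for each new element. An element is eligible for a list if its marginal gain sufficiently exceeds its price at *every prefix* of the list. It joins a limited number of these lists, choosing those where it gains most.

The dynamic algorithm repeats this scan on a randomly ordered ground set. Because all prefixes are tested, an element that has become ineligible never needs another test. As a result, one update changes the tests of only a few elements in expectation.

#### 1.1.2 Comparison with prior dynamic and streaming algorithms

**Exchange mappings vs. rank counting.** Our test descends from the swapping rules of Chakrabarti and Kale [2015], Chekuri et al. [2015], and Feldman et al. [2018]. There, an element evicted by one matroid leaves all of them, and the analysis must follow chains of evictions. We let each matroid keep its own basis. Spans then only grow, and counting ranks suffices. Separate bases and prices defined by spans appear in the local-ratio algorithm of Garg, Jordan, and Svensson [2021]. Measuring gains against all accepted elements follows Dütting et al. [2023] and Banihashem et al. [2024].

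**Maintained levels vs. one random order.** We take two ideas from Banihashem et al. [2024, 2025]. One is to filter candidates permanently. The other is that work proportional to the size of a candidate set $B$ is affordable if it occurs with probability $1/|B|$. Our state is a function of the current order alone, so there is no distribution on levels to restore. This use of history independence is familiar from Seidel and Aragon [1996] and Censor-Hillel et al. [2016]. Making a static algorithm dynamic by reusing its previous run is the approach of Acar et al. [2004].

**Subsampling vs. competing lists.** Feldman et al. [2018] handle non-monotonicity by discarding elements at random, and they balance the discarded optimal elements against the accepted ones. We keep their balance and their constants, but enforce the balance deterministically across the lists. Related uses of several simultaneous solutions appear in Buchbinder and Feldman [2018], Han et al. [2020], Feldman et al. [2023], and Hajiaghayi et al. [2026].

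**Fixed vs. growing thresholds.** Banihashem et al. [2025] limit the number of levels by requiring a fixed minimum gain. Our minimum gain grows with the list, as in Kuhnle [2021]. We make it proportional to a slack term in the approximation analysis, so it costs nothing in the ratio.

## 2 Related work

Lattanzi et al. [2020] and Monemizadeh [2020] began the study of dynamic submodular maximization with $(2+\epsilon)$-approximations for monotone functions under a cardinality constraint. Dütting et al. [2023] and Banihashem et al. [2024] obtained ratio $4+\epsilon$ for a matroid. Banihashem et al. [2026] reached the same ratio with a number of queries polylogarithmic in $|\mathcal V|$.

For non-monotone functions, Banihashem et al. [2023] gave an $(8+\epsilon)$-approximation under a cardinality constraint. Wang and Cui [2026] treat that constraint while also limiting changes to the solution. Hajiaghayi, Mittal, Monemizadeh, and Yang [2026] obtain better ratios than Theorem 1.1 in the special case of matchings. For general $p$-matchoids, the only earlier proof of the theorem that we know is that of Banihashem et al. [2025].

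In the streaming model, the ratio $2p+2\sqrt{p(p+1)}+1$ is due to Feldman et al. [2018]. Levin and Wajc [2021] gave a simple primal-dual analysis of that algorithm for matchings.

## 3 Models and definitions

Write $\Delta(e|Y)=f(Y+e)-f(Y)$. Submodularity means that $\Delta(e|Y)\ge\Delta(e|Z)$ whenever $Y\subseteq Z$ and $e\notin Z$. We allow $f(\emptyset)>0$. For a function $w$ on elements, $w(Y)$ denotes $\sum_{e\in Y}w(e)$.

**Matroids and p-matchoids.** The rank $k\ge1$ of the matchoid is the largest size of a set in $\mathcal I$. We write $\mathrm{rk}_j(Y)$ and $\mathrm{span}_j(Y)$ for the rank and span of $Y\cap\mathcal V_j$ in $\mathcal M_j$. An independent subset of $\mathrm{span}_j(Y)$ has at most $\mathrm{rk}_j(Y)$ elements. The *greedy algorithm* reads a sequence and keeps each element that preserves independence. At every point, the elements it has kept form a basis of those it has read.

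**Oracle queries.** A query returns one value of $f$ or tests one set for independence in one $\mathcal M_j$. As in Banihashem et al. [2025], cost means the number of queries, $p$ and $k$ are known, and we know which sets $\mathcal V_j$ contain a given element.

**Dynamic model.** An oblivious adversary fixes a sequence of insertions and deletions in advance, starting from the empty set. Let $V_t$ be the set present after $t$ updates, and let $OPT_t=\max\{f(I):I\subseteq V_t,\ I\in\mathcal I\}$. An independent set $I\subseteq V_t$ is $\gamma$-approximate if $\gamma f(I)\ge OPT_t$.

**Two conventions.** We ignore every element $e$ with $\{e\}\notin\mathcal I$, which takes at most $p$ queries to detect. We also assume $p\le k$. If $p>k$, it suffices to output the best of $\emptyset$ and the present singletons. This takes $O(1)$ further queries per update and is $k$-approximate, because $f(I)\le\sum_{e\in I}f(\{e\})$ for nonempty $I$.

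## 4 Offline and dynamic algorithms

Set
$$c=\sqrt{1+1/p},\qquad \beta=1+c,\qquad \alpha=\beta^2p=2p+2\sqrt{p(p+1)}+1 .$$
We build $r$ lists and put each element in at most $a$ of them, where
$$r=\lceil 3(1+\alpha/\epsilon)\rceil,\qquad a=\lceil r/(1+\beta p)\rceil .$$
These numbers satisfy
$$r-a\le\beta p\,a\qquad\text{and}\qquad c\,(r-a)\ge r-2. \tag{1}$$
The first inequality is immediate. For the second, $(c-1)\beta p=1$ gives $\beta p/(1+\beta p)=1/c$, so $r-a\ge r/c-1$.

Let $\rho=kr$. Call a set *narrow* if, for some $\mu>0$, all its elements satisfy $\mu\le\Delta(e|\emptyset)<\rho^2\mu$. We first bound the queries when the present set is always narrow. Appendix B removes this assumption.

### 4.1 Offline algorithm

**Lists.** A *list* $H$ is a sequence of distinct elements, which we also treat as a set. The *weight* $w(h)$ of an entry is its marginal gain with respect to the entries before it. Thus $f(H)=f(\emptyset)+w(H)$, and appending an element changes no earlier weight. Let $H_\theta=\{h\in H:w(h)\ge\theta\}$.

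For each $j$, run the greedy algorithm of $\mathcal M_j$ on $H\cap\mathcal V_j$ in order of decreasing weight, breaking ties by position. Let $S_j$ be the sequence it keeps and $R_j$ the set it rejects. The *solution*, *rejected weight*, and *slack* of $H$ are
$$A(H)=H\setminus\bigcup_jR_j,\qquad D(H)=\sum_jw(R_j),\qquad \sigma(H)=w(H)-\beta D(H).$$

**Tests.** The *price* of an element $e\notin H$ is
$$\pi(e|H)=\sum_j\int_0^\infty\mathbf 1\big[e\in\mathrm{span}_j(H_\theta)\big]\,d\theta .$$
So each matroid charges the largest weight threshold at which it still spans $e$. Prices can only increase as a list grows. We say that $e$ *passes the test against* $H$ if
$$\Delta(e|H)\ \ge\ \beta\,\pi(e|H)+\frac{p}{ck}\,\sigma(H). \tag{2}$$

> **Algorithm 1.** $\mathrm{Scan}(X)$, for a sequence $X$ of distinct elements
>
> 1. Start with empty lists $H^1,\dots,H^r$.
> 2. For each $e\in X$ in order:
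>    - For each $s$, test $e$ against the prefixes of $H^s$, from the empty prefix up to $H^s$ itself, stopping at the first failure. If no test fails, $e$ is *eligible* for $H^s$.
>    - Among the lists for which $e$ is eligible, append $e$ to the $a$ lists with largest $\Delta(e|H^s)$, breaking ties by index. If there are fewer than $a$ such lists, append it to all of them.
> 3. Return a set of largest value among $A(H^1),\dots,A(H^r)$.

An element is *accepted* if it joins some list. This happens exactly when it is eligible for some list.

### 4.2 Insertion and deletion algorithms

We store the present elements as a sequence $X$, together with a table of the oracle answers received so far.

> **Algorithm 2.** $\mathrm{Update}(v)$
>
> 1. For an insertion, put $v$ at a uniformly random position of $X$. For a deletion, remove $v$ from $X$.
> 2. Return $\mathrm{Scan}(X)$, calling an oracle only for answers missing from the table.

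Both operations turn a uniformly random order into a uniformly random order. Since the updates are fixed in advance, $X$ is uniformly ordered at every time.

## 5 Analysis

The analysis has four steps, whose proofs are in Appendix A. Only the third involves probability.

**Step 1: Two rank inequalities.** The following lemma takes the place of the exchange mapping.

**Lemma 5.1.** *Let $H$ be a list with non-negative weights.*

1. *If $e$ is appended with non-negative weight, then $D(H+e)\le D(H)+\pi(e|H)$.*
2. *For every $O\in\mathcal I$, we have $D(H)+\sum_{o\in O\setminus H}\pi(o|H)\le p\,w(H\setminus O)$.*

**Step 2: Properties of the lists.** The first rank inequality makes the slack grow geometrically.

**Lemma 5.2.** *Every list $H$ arising in $\mathrm{Scan}$ has non-negative weights and slack. Whenever $e$ is appended to it, $\sigma(H+e)\ge(1+\frac p{ck})\sigma(H)$. Moreover, $A(H)\in\mathcal I$ and*
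$$f(A(H))-f(\emptyset)\ \ge\ w(A(H))\ \ge\ w(H)-D(H). \tag{3}$$

**Step 3: Query complexity.** On a narrow set, this growth keeps the lists short. The next lemma shows that a scan with few acceptances changes little under an update. Fix $v\in X$. Call $e\in X$ *affected* if $e=v$, or if the tests applied to $e$ differ between $\mathrm{Scan}(X)$ and $\mathrm{Scan}(X-v)$.

**Lemma 5.3.** *Let $N$ be an integer such that $\mathrm{Scan}$ accepts fewer than $N$ elements in every order of $X$. For a uniformly random order, the expected number of affected elements is at most $N$.*

**Theorem 5.4.** *If $X$ is always narrow, each call to $\mathrm{Update}$ makes $O(\epsilon^{-2}pk^2\log^3(2k/\epsilon))$ queries in expectation.*

**Step 4: Approximation guarantee.** The second rank inequality bounds the value lost through failed tests.

**Theorem 5.5.** *For every sequence $X$ and every independent set $O\subseteq X$, we have $\alpha f(\mathrm{Scan}(X))\ge(1-2/r)f(O)$.*

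## A Omitted proofs

### A.1 Rank inequalities

*Proof of Lemma 5.1.* The greedy algorithm of $\mathcal M_j$ reads $H_\theta\cap\mathcal V_j$ before any lighter entry, so it keeps exactly $\mathrm{rk}_j(H_\theta)$ elements of this set. Since $w(Y)=\int_0^\infty|Y\cap H_\theta|\,d\theta$ for every $Y\subseteq H$, we get
$$D(H)=\sum_j\int_0^\infty\big(|H_\theta\cap\mathcal V_j|-\mathrm{rk}_j(H_\theta)\big)\,d\theta. \tag{4}$$
Appending $e$ raises the integrand by at most one, and only if $e\in\mathrm{span}_j(H_\theta)$. This proves part 1.

For part 2, fix $j$ and $\theta$. The sets $(O\setminus H)\cap\mathrm{span}_j(H_\theta)$ and $O\cap H_\theta\cap\mathcal V_j$ are disjoint. Their union is an independent subset of $\mathrm{span}_j(H_\theta)$, so their sizes sum to at most $\mathrm{rk}_j(H_\theta)$. Equivalently,
$$\big(|H_\theta\cap\mathcal V_j|-\mathrm{rk}_j(H_\theta)\big)+\big|(O\setminus H)\cap\mathrm{span}_j(H_\theta)\big|\ \le\ \big|(H_\theta\setminus O)\cap\mathcal V_j\big| .$$
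Sum over $j$. The right-hand side becomes at most $p\,|H_\theta\setminus O|$. Integrating over $\theta$ and using (4) gives the claim. ∎

### A.2 Properties of the lists

*Proof of Lemma 5.2.* The empty list has slack $0$. Suppose that $H$ has non-negative weights and slack, and that $e$ is appended. Then $w(e)\ge0$ by (2). Lemma 5.1(1) and (2) give
$$\sigma(H+e)\ \ge\ \sigma(H)+w(e)-\beta\pi(e|H)\ \ge\ \Big(1+\frac p{ck}\Big)\sigma(H).$$
The first two claims follow by induction.

The set $A(H)$ is independent because $A(H)\cap\mathcal V_j\subseteq S_j$ for every $j$. Add its elements to $\emptyset$ in list order. By submodularity, each contributes at least its weight, which is the first inequality of (3). The second holds because weights are non-negative and every entry outside $A(H)$ lies in some $R_j$. ∎

### A.3 Query complexity

*Proof of Lemma 5.3.* For $1\le i<N$, pause $\mathrm{Scan}(X)$ just after its $(i-1)$-th acceptance, or at the start if $i=1$. Let $B_i$ be the set of unscanned elements that would be accepted if they were scanned next. Put $B_i=\emptyset$ if the pause never occurs.

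The lists do not change between acceptances. Hence the $i$-th accepted element is the earliest element of $B_i$, if there is one. Condition on the sequence scanned before the pause. This determines $B_i$ and leaves the unscanned elements uniformly ordered. If $E_i$ denotes the event that $v$ is the $i$-th accepted element, it follows that
$$\mathbb E\big[\,|B_i|\cdot\mathbf 1[E_i]\,\big]\le1 .$$

If $v$ is not accepted, both scans build the same lists, and only $v$ is affected.

Suppose instead that $E_i$ occurs, so $v\in B_i$. The two scans agree until $v$ is reached. From then on, in both scans, each list extends its version at the pause. Consider an element that comes after $v$ and is not in $B_i$. For each list, it fails against some prefix of the paused version. Testing stops at the first failure, so this element receives the same tests in both scans. Thus all affected elements lie in $B_i$.

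The expected number of affected elements is therefore at most $1+\sum_{i=1}^{N-1}\mathbb E\big[|B_i|\cdot\mathbf 1[E_i]\big]\le N$. ∎

*Proof of Theorem 5.4.* We first bound the length $\ell$ of a nonempty list $H$. After its first entry, the slack equals the weight of that entry, which is at least $\mu$. All weights are below $\rho^2\mu$ by submodularity, so (3) gives $\sigma(H)\le w(A(H))\le k\rho^2\mu$. By Lemma 5.2,
$$\Big(1+\frac p{ck}\Big)^{\ell-1}\le k\rho^2\le\rho^3 .$$
Since $p\le k$, every list has fewer than $L$ entries, for an integer $L=O\big(\frac kp\log\rho\big)$. Put $N=rL$. A scan accepts fewer than $N$ elements and applies at most $N$ tests to each element.

Whenever an element is appended to a list, we recompute $S_j$ for the at most $p$ matroids containing it, and store the result with the new prefix. This takes at most $pLN$ queries over a whole scan. Choosing the output takes $r$ more.

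Given the sequences $S_j$, one test takes $O(p\log L)$ queries. Indeed, $S_j\cap H_\theta$ is an initial segment of $S_j$ whose span is $\mathrm{span}_j(H_\theta)$. So the $j$-th term of $\pi(e|H)$ is the weight of the last element in the shortest initial segment of $S_j$ that spans $e$, or $0$ if none does. Binary search finds this segment with $O(\log L)$ independence queries, and only the matroids containing $e$ contribute.

Now consider an update of $v$, and let $X$ be the longer of the sequences before and after it. The previous scan and the new scan are $\mathrm{Scan}(X)$ and $\mathrm{Scan}(X-v)$, in one order or the other. The queries of a test depend only on the element and the prefix, so the table answers all tests of unaffected elements. By Lemma 5.3, the expected number of other tests is at most $N^2$.

The expected cost is thus $pLN+r+O(pN^2\log L)=O(pN^2\log\rho)$. Finally, $r=O(p/\epsilon)$ gives $N=O(\epsilon^{-1}k\log\rho)$ and $\rho=O(k^2/\epsilon)$. ∎

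### A.4 Approximation guarantee

We need a special case of Lemma 2.2 of Buchbinder et al. [2014], which we prove by the standard uncrossing argument.

**Lemma A.1.** *If no element lies in more than $a$ of the sets $Y_1,\dots,Y_r$, then $\sum_sf(Y_s\cup O)\ge(r-a)f(O)$ for every set $O$.*

*Proof.* While two of the sets are incomparable, replace them by their union and intersection. This preserves the number of sets containing each element, and by submodularity it does not increase the sum. It increases $\sum_s|Y_s|^2$, so the process ends with a chain. The nonempty sets of a chain share an element, so at least $r-a$ of the sets are now empty. Each of these contributes $f(O)$, and the other terms are non-negative. ∎

*Proof of Theorem 5.5.* Let $g_s(e)$ be the value of $\Delta(e|H^s)$ when $e$ is scanned if $e$ is then eligible for $H^s$, and $0$ otherwise. By (2) and Lemma 5.2, $g_s(e)\ge0$. If $e$ joins $H^s$, then $g_s(e)$ is its weight there. From now on, $H^s$ denotes the final list.

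**One list.** Fix $s$, and abbreviate $H=H^s$, $g=g_s$, $W=w(H)$, $D=D(H)$, and $\sigma=W-\beta D$. Every $o\in O\setminus H$ satisfies
$$\Delta(o|H)\ \le\ g(o)+\beta\pi(o|H)+\frac p{ck}\sigma .$$
Indeed, all three terms on the right are non-negative. If $o$ was eligible, then $\Delta(o|H)\le g(o)$ by submodularity. Otherwise $o$ failed (2) against a prefix of $H$. It then fails against $H$ too, since gains only decrease along a list while prices and slack only increase.

Sum this bound over the at most $k$ elements of $O\setminus H$. Apply Lemma 5.1(2), noting that $w(H\setminus O)=W-g(O\cap H)$. We obtain
$$
\begin{aligned}
f(H\cup O)&\le f(\emptyset)+W+\sum_{o\in O\setminus H}\Delta(o|H)\\
&\le f(\emptyset)+(1+\beta p)W-\beta D+\frac pc\,\sigma+\delta_s,
\end{aligned}
$$
where $\delta_s=g(O\setminus H)-\beta p\,g(O\cap H)$.

Because $\beta=1+c$, comparing the coefficients of $W$ and $D$ verifies the identity
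$$c\big((1+\beta p)W-\beta D\big)+\big(1+\beta(p-1)\big)\sigma=\beta^2p\,(W-D).$$
We have $\sigma\ge0$, $p\le1+\beta(p-1)$, and $c\le\alpha=\beta^2p$. Together with (3), these give
$$c\,f(H\cup O)\ \le\ \alpha\big(f(\emptyset)+W-D\big)+c\,\delta_s\ \le\ \alpha f(A(H))+c\,\delta_s. \tag{5}$$

**All lists.** We claim that $\sum_s\delta_s\le0$. It suffices to show that each $o\in O$ satisfies
$$\sum_{s:\,o\notin H^s}g_s(o)\ \le\ \beta p\sum_{s:\,o\in H^s}g_s(o).$$
If $o$ joined every list for which it was eligible, the left-hand side is zero. Otherwise it joined exactly $a$ lists, and none of the other $r-a$ values $g_s(o)$ exceeds the average of these $a$ values. The claim then follows from $r-a\le\beta pa$.

Summing (5) over $s$ now yields
$$c\sum_sf(H^s\cup O)\ \le\ \alpha\,r\,f(\mathrm{Scan}(X)). \tag{6}$$
By Lemma A.1 and (1), the left-hand side is at least $c(r-a)f(O)\ge(r-2)f(O)$. ∎

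## B Removing the narrowness assumption

We complete the proof of Theorem 1.1 with the standard method of parallel runs [Lattanzi et al., 2020].

### B.1 Overview of the reduction

For each integer $z$, run a separate copy of Algorithm 2 on the narrow set
$$X_z=\{e\in V_t:\ \rho^z\le\Delta(e|\emptyset)<\rho^{z+2}\}.$$
A copy is created when its first element arrives. After each update, output the best set among $\emptyset$ and the current outputs of the copies. Their values are already known.

### B.2 Analysis of query complexity

An element belongs to at most two sets $X_z$, which are identified with $O(1)$ value queries. The updates received by each copy do not depend on any random choice. Theorem 5.4 therefore gives the query bound of Theorem 1.1.

### B.3 Analysis of approximation guarantee

Let $O$ be optimal at time $t$. If no present element has $\Delta(e|\emptyset)>0$, then $\emptyset$ is optimal by submodularity. Otherwise, choose $z$ with
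$$\rho^{z+1}\le\max_{e\in V_t}\Delta(e|\emptyset)<\rho^{z+2}.$$
This maximum is at most $OPT_t$, because singletons are independent and $f(\emptyset)\ge0$. Hence every $o\in O\setminus X_z$ has $\Delta(o|\emptyset)<\rho^z\le OPT_t/\rho$. By submodularity,
$$f(O\cap X_z)\ \ge\ (1-k/\rho)\,OPT_t=(1-1/r)\,OPT_t .$$
Apply Theorem 5.5 to $X_z$ and $O\cap X_z$. The output $I$ satisfies
$$\alpha f(I)\ \ge\ \Big(1-\frac2r\Big)\Big(1-\frac1r\Big)OPT_t\ \ge\ \Big(1-\frac3r\Big)OPT_t\ \ge\ \frac{\alpha}{\alpha+\epsilon}\,OPT_t .$$
Thus $(\alpha+\epsilon)f(I)\ge OPT_t$, whatever the order of the elements. This proves Theorem 1.1, and with it Corollary 1.2. ∎

*Proof of Proposition 1.3.* Take $c=1$, so that $\beta=2$ and $\alpha=\beta^2p=4p$, and define $r$, $a$, and $\rho$ by the same formulas. The exact value of $c$ was needed only for the second inequality of (1), which was used only to bound the left-hand side of (6). For monotone $f$, that side is at least $rf(O)$ directly. The rest of the proof is unchanged. ∎
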